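\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\tp}{\mathsf{T}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Htwo}{\mathcal{H}_2}
\newcommand{\sd}[1]{\underline{\underline{#1}}}
\newcommand{\Dc}{\Delta_{\mathrm{cen}}}
\newcommand{\jw}{\mathrm{j}\omega}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ric}{Ric}
\DeclareMathOperator{\blkdiag}{blkdiag}

\title{Sharp Guarantees for Acyclic Communication in\\ Cooperative Control of Dynamically Decoupled Systems}
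\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N\ge3$ dynamically decoupled LQG agents with a common cost, and ask what fraction of the savings from all-to-all communication can be recovered by the best directed acyclic graph. The answer depends on a margin $\mu\in(0,1]$ that limits how far the agents' actions can cancel in the cost. We determine the worst-case fraction exactly. It is at least $\rho(\mu)=\mu(\ln\frac1\mu-1+\mu)/(1-\mu)^2$ and at most $\rho(\mu)+1/N$. When the number of levels is bounded, a pyramid with geometric level sizes is asymptotically optimal in the worst case. A graph meeting the guarantee can be computed from $2N+1$ Riccati equations and polynomially many linear-algebra steps. For fixed rational $\mu$ and agents of unrestricted dimension, recovering a fraction $\rho(\mu)+\varepsilon$ is NP-hard under the Unique Games Conjecture, even when some acyclic graph recovers $1-\varepsilon$.
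\end{abstract}

\section{Introduction}\label{sec:intro}

Vehicles that hold a formation or follow a moving target are coupled only through their objective. Their physics does not dictate who should report to whom, so the communication graph is the designer's to choose. A common choice is a \emph{hierarchy}, in which information flows only downward, as in Figure~\ref{fig:pyramid}. This paper asks how much is lost by insisting on a hierarchy, and how the agents should be ranked.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,every node/.style={circle,draw,inner sep=2pt}]
\node (n1) at (0,2.2) {$1$};
\node (n2) at (-1.1,1.2) {$2$};
\node (n3) at (1.1,1.2) {$3$};
\node (n4) at (-2.7,0) {$4$};
\node (n5) at (-0.9,0) {$5$};
\node (n6) at (0.9,0) {$6$};
\node (n7) at (2.7,0) {$7$};
\foreach \a in {2,3}{\draw[->] (n1)--(n\a);
\foreach \b in {4,5,6,7}{\draw[->] (n\a)--(n\b);}}
\end{tikzpicture}
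\caption{A hierarchy of depth three. Every agent shares its measurements with all agents on lower levels.}\label{fig:pyramid}
\end{figure}

We use the model of Kashyap and Lessard~\cite{KL19}. Agent $i$ has state $x_i$, input $u_i$, and measurement $y_i$, related by
\begin{subequations}\label{eq:dyn}
\begin{align}
\dot x_i&=A_{ii}x_i+B_{1_{ii}}w_i+B_{2_{ii}}u_i,\\
y_i&=C_{2_{ii}}x_i+D_{21_{ii}}w_i,
\end{align}
\end{subequations}
where the $w_i$ are independent standard white Gaussian noises. With $x$ and $u$ the stacked states and inputs, the agents jointly minimize
\begin{equation}\label{eq:cost}
\lim_{t_f\to\infty}\frac1{t_f}\,\ee\int_0^{t_f}|C_1x(t)+D_{12}u(t)|^2\,\mathrm dt .
\end{equation}
Agent $j$ may use the history of $y_i$ if the communication graph $S$ has a directed path from $i$ to $j$. The \emph{value} $\Delta(S)$ is the amount by which $S$ lowers the optimal cost, compared with no communication. The complete graph has the largest value, $\Dc$.

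A total order keeps one of the two links between each pair of agents, so one might expect the best hierarchy to recover at least $\Dc/2$. This is false, because an agent may be able to act usefully on a piece of news only if its partners hear it too. We show that the worst case is governed by one number, the \emph{margin} $\mu\in(0,1]$ of Definition~\ref{def:margin}. It is the largest constant such that every joint maneuver from rest costs at least $\mu$ times what the agents' parts would cost if performed one at a time.

\paragraph{Contributions.}
Our results concern $N\ge3$ agents that satisfy the usual Riccati assumptions and have margin at least $\mu$.
\begin{enumerate}
\item For every graph shape, we find the exact fraction of $\Dc$ that is guaranteed when the agents are assigned to its nodes in the best way. It depends only on the number of descendants of each node (Theorem~\ref{thm:shape}).
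\item For the best hierarchy, the guaranteed fraction lies between $\rho(\mu)$ and $\rho(\mu)+1/N$, where
\begin{equation}\label{eq:rho}
\rho(\mu):=\frac{\mu}{(1-\mu)^2}\Bigl(\ln\frac1\mu-1+\mu\Bigr),\qquad \rho(1):=\frac12 .
\end{equation}
We also find the constant for each depth. If $\mu<1$, identical first-order agents come within $1/N$ of these constants (Theorem~\ref{thm:hier}).
\item We give a deterministic state-space procedure that meets these guarantees (Theorem~\ref{thm:alg}). Under the Unique Games Conjecture, for fixed rational $\mu$ and unrestricted agent dimensions, an approximation ratio of $\rho(\mu)+\varepsilon$ is NP-hard to achieve, even when the benchmark is the best hierarchy (Theorem~\ref{thm:hard}).
\end{enumerate}

\paragraph{Literature review.}
For a fixed graph, the problem is partially nested~\cite{HC72} and quadratically invariant~\cite{RL06}, so a linear controller is optimal and its synthesis is convex. Kim and Lall~\cite{KimLall} solved it explicitly, and Shah and Parrilo~\cite{SP13} solved a related state-feedback problem on posets. Kashyap and Lessard derived an agent-level realization~\cite{KL19}. They later treated unstable agents and processing delays, and gave a formula for the cost of any fixed graph~\cite{KL22}. That formula is our starting point.

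The choice of an information structure was already raised by Radner~\cite{Rad62}. It has been studied by putting a price on links~\cite{LG09}, by co-design with the controller~\cite{Mat17,NH26,YZ26}, and by clustering the agents~\cite{Jing}. The closest work is that of Summers, Li, and Kamgarpour~\cite{SLK17}. They add links greedily in static teams and show that the cost is not supermodular, which leaves their method without a guarantee. We know of no earlier worst-case bound or approximation threshold for choosing an acyclic graph in problem~\eqref{eq:dyn}--\eqref{eq:cost}.

We borrow several ideas. The averaging step in Lemma~\ref{lem:gram} adapts an inequality for random principal submatrices due to Qu, Richt\'arik, Tak\'a\v{c}, and Fercoq~\cite[Lem.~2]{SDNA}. The margin is a dynamic analogue of the smallest correlation eigenvalue, which Das and Kempe~\cite{DK11} used to analyze subset selection. Our hardness results are reductions from the ordering problems of Guruswami et al.~\cite{GHMRC} and from maximum independent set~\cite{Zuc07}.

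Section~\ref{sec:prelim} fixes the assumptions and defines the margin. Section~\ref{sec:main} states the guarantees, Section~\ref{sec:interp} interprets them, and Section~\ref{sec:comp} treats computation. Section~\ref{sec:concl} concludes, and the appendices contain the proofs.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Let $[N]:=\{1,\dots,N\}$, with $N\ge3$ throughout. The all-ones vector is $\1$, and $\1_T$ is the indicator vector of a set $T$. Subscripts select blocks by agent, so $C_{1_{:T}}$ consists of the block columns of $C_1$ indexed by $T$. The matrices $E_{n_i}$ and $E_{m_i}$ satisfy $x=\sum_iE_{n_i}x_i$ and $u=\sum_iE_{m_i}u_i$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of the real Hilbert space $\Htwo$, which we identify with $L_2[0,\infty)$. A stable transfer matrix $\V$ is \emph{inner} if $\V(\jw)^*\V(\jw)=I$ for all $\omega$.

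A \emph{network} $S$ is a transitively closed directed graph on $[N]$. As in~\cite{KL19}, $\sd i$ is the set of descendants of $i$ other than $i$ itself. We put $k_i:=|\sd i|$. A \emph{hierarchy} is a network without directed cycles, self-loops aside. Its \emph{depth} is the largest number of nodes on a directed path, and a \emph{chain} is a hierarchy of depth $N$. Every hierarchy is contained in a chain. For a permutation $\pi$, the network $S^\pi$ is obtained by placing agent $\pi(q)$ at node $q$ of $S$.

\paragraph{Problem statement.}
A \emph{plant} consists of the block-diagonal matrices $A,B_1,B_2,C_2,D_{21}$ from~\eqref{eq:dyn} and the unstructured matrices $C_1,D_{12}$. Let $\J(S)$ be the minimum of~\eqref{eq:cost} over stabilizing linear time-invariant controllers that conform to $S$. Then
\[
\Delta(S):=\J(\text{no links})-\J(S),\qquad \Dc:=\Delta(\text{all links}).
\]
We wish to maximize $\Delta(S)$ over hierarchies and to compare the maximum with $\Dc$.

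\paragraph{Riccati assumptions.}
We say that $(A,B,C,D)$ satisfies the Riccati assumptions if $D^\tp D\succ0$, the pair $(A,B)$ is stabilizable, and $\left[\begin{smallmatrix}A-\jw I&B\\C&D\end{smallmatrix}\right]$ is injective for every real $\omega$. We then write $(X,F)=\ric(A,B,C,D)$, where $X$ is the stabilizing solution of
\[
A^\tp X+XA+C^\tp C-F^\tp D^\tp DF=0,\qquad F=-(D^\tp D)^{-1}(B^\tp X+D^\tp C).
\]

\begin{assumption}[System assumptions]\label{ass}
Every plant considered below is such that $(A,B_2,C_1,D_{12})$ and each $(A_{ii}^\tp,C_{2_{ii}}^\tp,B_{1_{ii}}^\tp,D_{21_{ii}}^\tp)$ satisfy the Riccati assumptions.
\end{assumption}

This is the assumption of~\cite{KL22}, and it allows unstable agents. All plants that we construct also satisfy the stronger hypotheses of~\cite{KL19}: $A$ is Hurwitz, $C_1^\tp D_{12}=0$, and $B_1D_{21}^\tp=0$.

Because the dynamics are block diagonal, Assumption~\ref{ass} passes to every nonempty set $T$ of agents. We may therefore define
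\[
(X(T),F(T)):=\ric(A_{TT},B_{2_{TT}},C_{1_{:T}},D_{12_{:T}}),\qquad
(Y_i,L_i^\tp):=\ric(A_{ii}^\tp,C_{2_{ii}}^\tp,B_{1_{ii}}^\tp,D_{21_{ii}}^\tp).
\]
Put $F_i:=F(\{i\})$, $R_i:=D_{12_{:i}}^\tp D_{12_{:i}}$, and $G_i:=-L_i(D_{21_{ii}}D_{21_{ii}}^\tp)^{1/2}$. Closing the local loop of agent $i$ gives
\begin{equation}\label{eq:V}
\V_i=\left[\begin{array}{c|c}\hat A_i&\hat B_i\\\hline \hat C_i&\hat D_i\end{array}\right]
:=\left[\begin{array}{c|c}A_{ii}+B_{2_{ii}}F_i&B_{2_{ii}}R_i^{-1/2}\\\hline C_{1_{:i}}+D_{12_{:i}}F_i&D_{12_{:i}}R_i^{-1/2}\end{array}\right],
\qquad \U_i:=\hat C_i(sI-\hat A_i)^{-1}G_i .
\end{equation}
It is a standard consequence of the Riccati equation that each $\V_i$ is inner~\cite{ZDG}.

\begin{defn}\label{def:margin}
Let $\V:=[\,\V_1\ \cdots\ \V_N\,]$. The \emph{margin} of the plant is $\inf_\omega\lambda_{\min}\bigl(\V(\jw)^*\V(\jw)\bigr)$.
\end{defn}

The margin is at most one, since the $\V_i$ are inner. It is positive, since Assumption~\ref{ass} makes $\V(\jw)$ injective at every frequency, including infinity. It is at least $\mu$ whenever
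\begin{equation}\label{eq:test}
|C_1x+D_{12}u|^2\ \ge\ \mu\sum_{j}|C_{1_{:j}}x_j+D_{12_{:j}}u_j|^2
\end{equation}
for all $u$ and all $x$ in the controllable subspace of $(A,B_2)$. Indeed, $\V_j(\jw)\eta_j$ has norm $|\eta_j|$ and equals $C_{1_{:j}}x_j+D_{12_{:j}}u_j$ for a complex pair with $x_j$ controllable, and~\eqref{eq:test} applies to real and imaginary parts. In particular, well-conditioned cost weights give a good margin whatever the dynamics.

\section{Main Results}\label{sec:main}

The optimal cost splits into one term for each agent. That term is the cost of rejecting the agent's estimated disturbance with the help of its descendants.

\begin{lem}[{\cite{KimLall}, \cite[Thm.~17]{KL22}}]\label{lem:cost}
Suppose Assumption~\ref{ass} holds. For $T\subseteq[N]\setminus\{i\}$, let
\begin{equation}\label{eq:f}
f_i(T):=\min_{\Q_j\in\Htwo}\Bigl\|\,\U_i+\sum_{j\in T\cup\{i\}}\V_j\Q_j\Bigr\|^2 .
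\end{equation}
Then $f_i(T)=\tr\bigl(G_i^\tp X(T\cup\{i\})_{ii}\,G_i\bigr)$. With $Y:=\blkdiag(\{Y_i\})$, every network satisfies $\J(S)=\tr(C_1YC_1^\tp)+\sum_if_i(\sd i)$.
\end{lem}

Appendix~\ref{app:cost} derives this form of the known formula. It gives
\begin{equation}\label{eq:split}
\Delta(S)=\sum_ig_i(\sd i),\qquad g_i(T):=f_i(\emptyset)-f_i(T).
\end{equation}
For $\mu\in(0,1]$, $M\ge2$, and $0\le k\le M$, define
\begin{equation}\label{eq:phi}
\varphi_M(k):=\frac kM\cdot\frac{\mu}{1-(1-\mu)\frac{k-1}{M-1}},\qquad
\Gamma(S):=\frac1N\sum_{q=1}^N\varphi_{N-1}(k_q).
\end{equation}
The function $\varphi_M$ is convex and increases from $0$ to $1$. Our first result says that $\Gamma(S)$ is exactly what the shape $S$ can guarantee.

\begin{thm}\label{thm:shape}
Let $N\ge3$ and $0<\mu\le1$.
\begin{enumerate}
\item[(a)] For every plant with margin at least $\mu$ and every network $S$, a uniformly random permutation $\pi$ satisfies $\ee\,\Delta(S^\pi)\ge\Gamma(S)\,\Dc$.
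\item[(b)] There is a plant with margin at least $\mu$ and $\Dc>0$ such that $\Delta(S)=\Gamma(S)\,\Dc$ for all networks $S$ simultaneously.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:shape}.\end{proof}

We next optimize the shape. For $h\in\{1,2,\dots\}\cup\{\infty\}$, let
\begin{equation}\label{eq:r}
r_{N,h}(\mu):=\inf_{\text{plants}}\ \max_{S}\ \frac{\Delta(S)}{\Dc}.
\end{equation}
The infimum is over $N$-agent plants with margin at least $\mu$ and $\Dc>0$, and the maximum is over hierarchies of depth at most $h$. Set $\rho_\infty:=\rho$ and, for finite $h$,
\begin{equation}\label{eq:rhoh}
\rho_h(\mu):=\frac{\mu}{(1-\mu)^2}\Bigl(h\bigl(1-\mu^{1/h}\bigr)-1+\mu\Bigr),\qquad \rho_h(1):=\frac{h-1}{2h}.
\end{equation}

\begin{thm}\label{thm:hier}
Let $N\ge3$ and $0<\mu\le1$.
\begin{enumerate}
\item[(a)] The number $r_{N,h}(\mu)$ is the maximum of $\Gamma$ over hierarchies of depth at most $h$. In particular, $r_{N,\infty}(\mu)=\frac1N\sum_{k=0}^{N-1}\varphi_{N-1}(k)$.
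\item[(b)] For every $h$, finite or infinite, $\rho_h(\mu)\le r_{N,h}(\mu)\le\rho_h(\mu)+1/N$.
\item[(c)] For finite $h$, place each agent independently on level $l\in[h]$ with probability proportional to $\mu^{l/h}$, and link it to all agents on lower levels. On every plant with margin at least $\mu$, this hierarchy has expected value at least $\rho_h(\mu)\,\Dc$.
\item[(d)] If $\mu<1$, part (b) remains true when~\eqref{eq:r} is restricted to identical agents with one state, one input, and one measurement each.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:hier}.\end{proof}

\begin{rem}[Delays]
Theorems~\ref{thm:shape} and~\ref{thm:hier}(a)--(c) also hold when all communication suffers the common delay $\tau$ of~\cite{KL22}, with $\Dc$ the value of the complete delayed network. By~\cite[Lem.~3]{KL22}, the delay replaces $\V_j$ by $e^{-s\tau}\V_j$ for $j\ne i$ in~\eqref{eq:f}. These blocks are still inner and have the same margin, so the proof of Lemma~\ref{lem:gram} is unchanged. In Lemma~\ref{lem:task}, only the positive constant $\gamma$ changes.
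\end{rem}

If every agent has $n_0$ states, the agent-level controller of~\cite{KL19} has $n_0(N+\sum_ik_i)$ states in total. Theorem~\ref{thm:shape} therefore also identifies the best shape under a memory budget.

\begin{cor}\label{cor:budget}
Let $1\le k_0\le N-1$. Among hierarchies with $\sum_ik_i\le k_0+(k_0+1)+\dots+(N-1)$, the guarantee $\Gamma$ is maximized by a chain of $N-k_0$ agents placed above $k_0$ mutually unlinked agents.
\end{cor}
\begin{proof}
Any $r$ nodes occupy distinct positions in a chain containing $S$. Their descendant counts therefore sum to at most $(N-1)+\dots+(N-r)$, and also to at most the budget. So $(k_i)$ is weakly majorized by $(N-1,\dots,k_0,0,\dots,0)$, the sequence of the proposed hierarchy. Sums of an increasing convex function are monotone under weak majorization~\cite{MOA}.
\end{proof}

\section{Interpreting the guarantees}\label{sec:interp}

\paragraph{Audience size.}
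As $M\to\infty$ with $k/M\to p$, the function $\varphi_M(k)$ tends to
\begin{equation}\label{eq:philim}
\varphi(p):=\frac{\mu p}{1-(1-\mu)p},\qquad\text{and}\qquad\int_0^1\varphi(p)\,\mathrm dp=\rho(\mu).
\end{equation}
Thus $\varphi(p)$ is the worst-case worth of an agent's information when it reaches a random fraction $p$ of a large team. For small $\mu$, most of the worth comes from the last few listeners. In a chain, only the agents near the top reach them.

Convexity of $\varphi$ makes unequal audiences better than equal ones. Two separate complete teams of size $N/2$ use about as many links as a chain. As $N\to\infty$, they guarantee only $\mu/(1+\mu)$, whereas $\rho(\mu)\sim\mu\ln(1/\mu)$ for small $\mu$. Table~\ref{tab} gives some values.

\begin{table}[ht]
\centering
\begin{tabular}{c|cccc}
$\mu$&depth $2$&depth $4$&chain&two teams\\\hline
$1$&0.250&0.375&0.500&0.500\\
$0.5$&0.172&0.273&0.386&0.333\\
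$0.1$&0.058&0.105&0.173&0.091\\
$0.01$&0.008&0.018&0.037&0.010
\end{tabular}
\caption{Guaranteed fraction of $\Dc$ as $N\to\infty$.}\label{tab}
\end{table}

\paragraph{Pyramids and trees.}
In Theorem~\ref{thm:hier}(c), each level is on average $\mu^{-1/h}$ times as large as the one above it. Figure~\ref{fig:pyramid} has these proportions for $\mu=1/8$. For fixed $h\ge2$ and $\mu\to0$, we have $\rho_h\sim(h-1)\mu$. If instead $h\sim c\ln(1/\mu)$, then $\rho_h/\rho\to c(1-e^{-1/c})$. The useful depth is therefore set by the margin, however large the team.

The links between levels must be dense. In a tree of depth $h$, each node has at most $h-1$ strict ancestors, so $\sum_ik_i\le(h-1)N$. Since $\varphi_M(k)\le k/M$, such a tree guarantees at most $(h-1)/(N-1)$.

\paragraph{Relationship to acyclic subgraphs.}
When $\mu=1$, the ranges of the $\V_j$ are orthogonal and each $g_i$ is additive. Maximizing~\eqref{eq:split} is then a weighted maximum acyclic subgraph problem, and $\rho(1)=1/2$ is the familiar guarantee of a random ordering. Theorems~\ref{thm:hier} and~\ref{thm:hard} show what replaces $1/2$ when the links interact.

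\section{Computing a hierarchy}\label{sec:comp}

Evaluating~\eqref{eq:split} on all chains takes $2^N-1$ control Riccati equations. To meet our guarantees, it is enough to solve the centralized equation and the $N$ local ones, together with the $N$ filter equations.

\paragraph{State-space procedure.}
Let $A_F:=A+B_2F([N])$ and $C^j:=C_{1_{:j}}E_{n_j}^\tp+D_{12_{:j}}E_{m_j}^\tp F([N])$. For each $i$ and each $j\ne i$, solve
\begin{equation}\label{eq:syl}
A_F\Sigma^i+\Sigma^iA_F^\tp+E_{n_i}G_iG_i^\tp E_{n_i}^\tp=0,\qquad
\hat A_i^\tp P^{ij}+P^{ij}A_F+\hat C_i^\tp C^j=0 .
\end{equation}
With $K^{ij}:=\hat D_i^\tp C^j+\hat B_i^\tp P^{ij}$, form the matrix $H^i$ with entries
\begin{equation}\label{eq:H}
H^i_{jl}:=\tr\bigl[\bigl((C^j)^\tp C^l-(K^{ij})^\tp K^{il}\bigr)\Sigma^i\bigr],\qquad j,l\ne i .
\end{equation}
Put $a_i:=\1^\tp H^i\1$ and $d_i:=\tr H^i$, and let
\begin{equation}\label{eq:t}
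\alpha_k:=\frac k{N-1},\qquad\beta_k:=\frac{k(k-1)}{(N-1)(N-2)},\qquad
t_{i,k}:=\frac{\alpha_ka_i}{\beta_ka_i+(\alpha_k-\beta_k)d_i},
\end{equation}
with $t_{i,k}:=0$ if $ka_i=0$. Given a shape $S$, score a permutation by
\begin{equation}\label{eq:Psi}
\Psi(\pi):=\sum_q\psi_{\pi(q)}\bigl(\pi(\sd q)\bigr),\qquad
\psi_i(T):=2t_{i,|T|}\,\1_T^\tp H^i\1-t_{i,|T|}^2\,\1_T^\tp H^i\1_T .
\end{equation}
Now fill the nodes one at a time. At each step, choose the agent that maximizes the mean of $\Psi$ over all completions of the assignment. This is the classical method of conditional expectations. It does not require knowing the margin.

\begin{thm}\label{thm:alg}
For every plant with margin at least $\mu$ and every network $S$, the procedure returns $\pi$ with $\Delta(S^\pi)\ge\Gamma(S)\Dc$. If $S$ is a chain, then $\Delta(S^\pi)\ge\max\{\rho(\mu),1/N\}\,\Dc$. In exact arithmetic, the procedure solves $2N+1$ Riccati equations and $N^2$ Lyapunov or Sylvester equations, and performs polynomially many other operations.
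\end{thm}
\begin{proof}See Appendix~\ref{app:alg}.\end{proof}

\paragraph{Limits of efficient design.}
On a particular plant, the best hierarchy may do much better than the guarantee. The next result shows that this advantage can be computationally out of reach. Plants are given by rational matrices, with the cost specified by $C_1^\tp C_1$ and $D_{12}^\tp D_{12}$. The dimensions of the agents are part of the input.

\begin{thm}\label{thm:hard}
Fix $\varepsilon\in(0,1/4)$.
\begin{enumerate}
\item[(a)] Fix a rational $\mu\in(0,1]$ and assume the Unique Games Conjecture. Given a plant with margin at least $\mu$ on which some chain has value at least $(1-\varepsilon)\Dc>0$, it is NP-hard to find a hierarchy of value at least $(\rho(\mu)+\varepsilon)\Dc$.
\item[(b)] If the margin is unrestricted, it is NP-hard to find a hierarchy whose value is at least $N^{-1+\varepsilon}$ times that of the best hierarchy. This part uses no conjecture.
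\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:hard}.\end{proof}

The two parts match the two terms in the chain guarantee of Theorem~\ref{thm:alg}. A proof of the Unique Games Conjecture was recently announced~\cite{UGT}, which would make part (a) unconditional as well.

\section{Conclusions}\label{sec:concl}

Starting from the known cost of a fixed graph, we determined how much of the value of communication a hierarchy can guarantee for dynamically decoupled agents. The constant $\rho(\mu)$ has three roles. A random chain recovers this fraction on average. The best hierarchy can guarantee no more for large teams. Under the Unique Games Conjecture, it is NP-hard to improve on it by a fixed amount, even when a nearly lossless hierarchy exists. Our hard instances allow the dimension of an agent to grow with $N$, and we have not determined the approximation threshold for agents of fixed dimension.

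\appendix

\section{Proof of Lemma~\ref{lem:cost}}\label{app:cost}

Let $\hat x$ be the state of the Kalman filter with gain $\blkdiag(\{L_i\})$. By~\cite[Lem.~3]{KL22}, the stabilizing controllers conforming to $S$ are exactly
\[
u=\blkdiag(\{F_i\})\,\hat x+\tilde\Q\,(y-C_2\hat x),
\]
with $\tilde\Q$ stable and conforming to $S$. The innovation $y-C_2\hat x$ is white, with block-diagonal intensity $D_{21}D_{21}^\tp$. The error $x-\hat x$ has covariance $Y$ and is uncorrelated with past innovations. Put $\Q_{ji}:=R_j^{1/2}\tilde\Q_{ji}(D_{21_{ii}}D_{21_{ii}}^\tp)^{1/2}$. The cost is finite only if these blocks are in $\Htwo$, and it then equals
\[
\tr(C_1YC_1^\tp)+\sum_i\Bigl\|\,\U_i+\sum_{j\in\sd i\cup\{i\}}\V_j\Q_{ji}\Bigr\|^2 .
\]
The summands have no variables in common, so each is minimized separately.

Each column of~\eqref{eq:f} is the LQR problem for the agents $T\cup\{i\}$, over square-integrable trajectories. Agent $i$ starts at the corresponding column of $G_i$ and the others start at rest. The minimum is given by the stabilizing Riccati solution, and it is attained by rational $\Q_j$. \qed

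\section{Proof of Theorem~\ref{thm:shape}}\label{app:shape}

\paragraph{Lower bound.}
The idea is to let the agents who hear from $i$ perform a scaled copy of their centralized response, while agent $i$ reoptimizes its own.

Fix $i$, and let $\Q_j^\star$ attain~\eqref{eq:f} for $T=[N]\setminus\{i\}$. The subspace $\V_i\Htwo$ is closed because $\V_i$ is inner. Let $\Pi$ be the orthogonal projection onto its orthogonal complement, and set
\[
v_j:=\Pi\V_j\Q_j^\star\quad(j\ne i),\qquad H_{jl}:=\langle v_j,v_l\rangle,\qquad a:=\1^\tp H\1,\qquad d:=\tr H .
\]

\begin{lem}\label{lem:gram}
Suppose the margin is at least $\mu$.
\begin{enumerate}
\item[(i)] We have $g_i([N]\setminus\{i\})=a\ge\mu d$.
\item[(ii)] For all $T\subseteq[N]\setminus\{i\}$ and real $t$, we have $g_i(T)\ge2t\,\1_T^\tp H\1-t^2\,\1_T^\tp H\1_T$.
\item[(iii)] Let $T$ be random, containing each $j\ne i$ with probability $\alpha>0$ and each pair of distinct such agents with probability $\beta$. Take $t=\alpha a/(\beta a+(\alpha-\beta)d)$, or $t=0$ if $a=0$. Then the right-hand side of (ii) has expectation at least
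\[
\frac{\mu\alpha^2}{\alpha-(1-\mu)\beta}\;a .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Put $e:=\Pi\U_i$, $v_T:=\sum_{j\in T}v_j$, and $v:=\sum_{j\ne i}v_j$. Minimizing first over $\Q_i$ in~\eqref{eq:f} gives
\begin{equation}\label{eq:proj}
f_i(T)=\min_{\Q_j}\Bigl\|e+\sum_{j\in T}\Pi\V_j\Q_j\Bigr\|^2 .
\end{equation}
Hence $f_i(\emptyset)=\|e\|^2$ and $f_i([N]\setminus\{i\})=\|e+v\|^2$. Rescaling a single $\Q_j^\star$ cannot lower the latter, so $\langle e+v,v_j\rangle=0$ for each $j\ne i$. It follows that $g_i([N]\setminus\{i\})=\|v\|^2=a$.

By the definition of $\Pi$, there is $\Q'\in\Htwo$ with $v=\V_i\Q'+\sum_{j\ne i}\V_j\Q_j^\star$. Definition~\ref{def:margin} now gives
\[
a=\|v\|^2\ge\mu\sum_{j\ne i}\|\Q_j^\star\|^2=\mu\sum_{j\ne i}\|\V_j\Q_j^\star\|^2\ge\mu\sum_{j\ne i}\|v_j\|^2=\mu d .
\]
This proves (i). For (ii), take $\Q_j=t\Q_j^\star$ in~\eqref{eq:proj}:
\[
g_i(T)\ge\|e\|^2-\|e+tv_T\|^2=2t\langle v,v_T\rangle-t^2\|v_T\|^2 .
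\]

Part (iii) is trivial if $a=0$. Otherwise $d>0$. We have $\ee\1_T=\alpha\1$ and $\ee\1_T\1_T^\tp=\beta\1\1^\tp+(\alpha-\beta)I$, with $0\le\beta\le\alpha$. The expectation is therefore
\[
2t\alpha a-t^2\bigl(\beta a+(\alpha-\beta)d\bigr)=\frac{\alpha^2a^2}{\beta a+(\alpha-\beta)d},
\]
and the claim follows from $d\le a/\mu$.
\end{proof}

Under a uniform permutation, agent $i$ occupies each node $q$ with probability $1/N$. Given $q$, its strict descendants form a uniform $k_q$-subset of the other agents. If $k_q\ge1$, Lemma~\ref{lem:gram}(iii) applies with $\alpha_{k_q}$ and $\beta_{k_q}$ from~\eqref{eq:t}, and its bound equals $\varphi_{N-1}(k_q)\,a$. If $k_q=0$, the gain and $\varphi_{N-1}(k_q)$ both vanish. So the expected gain of agent $i$ is at least $\Gamma(S)\,g_i([N]\setminus\{i\})$. Summing over $i$ and using~\eqref{eq:split} proves part~(a).

\paragraph{Extremal plant.}
We build plants from tracking tasks. A \emph{task} $(i,Z,c)$ has a leader $i$, a set $Z\subseteq[N]\setminus\{i\}$ of $M\ge2$ followers, and a weight $c>0$. It gives the leader a new state $\sigma$ and a new measurement. It gives each follower $j$ a new unmeasured state $\xi_j$ and a new input $\nu_j$. With new independent noises $w'$ and $w''$,
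\[
\dot\sigma=-\sigma+w',\qquad y_\sigma=\sigma+w'',\qquad\dot\xi_j=-\xi_j+\nu_j\quad(j\in Z).
\]
The task adds to the running cost the term
\[
c\,\bigl[(\xi-\sigma\1)^\tp W(\xi-\sigma\1)+\nu^\tp W\nu\bigr],\qquad
W:=I_M-\frac{1-\mu}{M-1}(\1\1^\tp-I_M).
\]
The matrix $W$ has unit diagonal and satisfies $W\1=\mu\1$ and
\[
\eta^\tp W\eta=\mu|\eta|^2+\frac{1-\mu}{M-1}\sum_{j<l}(\eta_j-\eta_l)^2 .
\]
So the followers track a target seen by the leader, and they pay for moving differently from one another.

A plant is built from a list of tasks by taking their direct sum. To keep all dimensions positive, we also give each agent a private scalar subsystem $\dot\zeta=-\zeta+u'+w'$, with measurement $\zeta+w''$, fresh noises, and cost $\zeta^2+u'^2$. It does not affect $\Delta$.

\begin{lem}\label{lem:task}
A plant built from tasks satisfies Assumption~\ref{ass} and has margin at least $\mu$. There is an absolute constant $\gamma>0$ such that every network satisfies
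\begin{equation}\label{eq:taskvalue}
\Delta(S)=\gamma\mu\sum_{\text{tasks }(i,Z,c)}c\,|Z|\,\varphi_{|Z|}\bigl(|Z\cap\sd i|\bigr).
\end{equation}
\end{lem}

\begin{proof}
We have $A=-I$, $C_1^\tp D_{12}=0$, $D_{12}^\tp D_{12}\succ0$, $B_1D_{21}^\tp=0$, and $D_{21}D_{21}^\tp=I$. These imply Assumption~\ref{ass}. Every $\sigma$ vanishes on the controllable subspace. Since $W\succeq\mu I$ has unit diagonal, \eqref{eq:test} holds task by task.

The Kalman filters and the LQR problems in Lemma~\ref{lem:cost} split over tasks. A task led by $i$ contributes one column to $G_i$, which starts the target on the trajectory $\sigma(t)=(\sqrt2-1)e^{-t}$. Suppose $k\ge1$ followers may respond, while the others stay at rest. The cost is strictly convex and symmetric in the inputs of these $k$ followers, so at the optimum they share one trajectory $(\xi_0,\nu_0)$. Compared with no response, they save
\[
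c\,\bigl[\,2\mu k\langle\sigma,\xi_0\rangle-k\theta_k\bigl(\|\xi_0\|^2+\|\nu_0\|^2\bigr)\bigr],\qquad
\theta_k:=1-(1-\mu)\frac{k-1}{M-1}.
\]
Let $\gamma$ be the supremum of $\langle\sigma,\xi_0\rangle^2/(\|\xi_0\|^2+\|\nu_0\|^2)$ over nonzero square-integrable trajectories starting at rest. It is at most $\|\sigma\|^2$, and the input $\nu_0=e^{-t}$ shows that it is positive. Optimizing the amplitude of the trajectory and then its shape gives the saving $c\gamma\mu^2k/\theta_k=c\gamma\mu M\varphi_M(k)$. Summing over tasks gives~\eqref{eq:taskvalue}.
\end{proof}

For part (b), take the $N$ tasks $(i,[N]\setminus\{i\},1)$. Then $\Dc=\gamma\mu N(N-1)>0$, and~\eqref{eq:taskvalue} reads $\Delta(S)=\Gamma(S)\Dc$. \qed

\section{Proof of Theorem~\ref{thm:hier}}\label{app:hier}

\paragraph{Part (a).}
Relabeling preserves depth, and some permutation does at least as well as the average. So Theorem~\ref{thm:shape}(a) gives $r_{N,h}\ge\max\Gamma$, and Theorem~\ref{thm:shape}(b) gives the reverse inequality. Adding links cannot lower $\Gamma$. For $h=\infty$ the maximum is therefore attained by a chain, whose descendant counts are $0,\dots,N-1$.

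\paragraph{An extremal Riemann sum.}
For finite $h$ and $\varphi$ as in~\eqref{eq:philim}, we claim that
\begin{equation}\label{eq:riemann}
\max_{0=p_0\le\dots\le p_h=1}\ \sum_{l=1}^h(p_l-p_{l-1})\,\varphi(p_{l-1})=\rho_h(\mu),
\end{equation}
and that the maximum is attained when $p_l-p_{l-1}$ is proportional to $\mu^{l/h}$. For $\mu<1$, put $z_l:=1-(1-\mu)p_l$. The sum becomes
\[
\frac{\mu}{(1-\mu)^2}\Bigl(h-\sum_{l=1}^h\frac{z_l}{z_{l-1}}-1+\mu\Bigr).
\]
The ratios $z_l/z_{l-1}$ have product $\mu$, so their sum is at least $h\mu^{1/h}$, with equality at $z_l=\mu^{l/h}$. For $\mu=1$, the sum in~\eqref{eq:riemann} is $\frac12\bigl(1-\sum_l(p_l-p_{l-1})^2\bigr)$, which is largest for equal steps. This proves the claim. Note also from~\eqref{eq:rhoh} that $\rho_h$ increases to $\rho$ as $h\to\infty$.

\paragraph{Part (c).}
Let $(p_l)$ attain~\eqref{eq:riemann}. Given that agent $i$ is on level $l$, each other agent is independently below it with probability $p=p_{l-1}$. Lemma~\ref{lem:gram}, with $\alpha=p$ and $\beta=p^2$, shows that its conditional expected gain is at least $\varphi(p)\,g_i([N]\setminus\{i\})$. This bound is trivial for $p=0$. Average over $l$ and sum over $i$.

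\paragraph{Part (b).}
Part (c) gives the lower bound for finite $h$. Since $r_{N,\infty}\ge r_{N,h}$, letting $h\to\infty$ gives it for $h=\infty$.

For the upper bound, $\frac{k-1}{M-1}\le\frac kM$ implies $\varphi_M(k)\le\varphi(k/M)$. By part (a), it suffices to prove that every hierarchy of depth at most $h$ satisfies
\begin{equation}\label{eq:upper}
\frac1N\sum_i\varphi\Bigl(\frac{k_i}{N-1}\Bigr)\le\rho_h(\mu)+\frac1N .
\end{equation}
As $\rho_h$ is increasing in $h$, we may assume that the depth is exactly $h$. The case $h=1$ is trivial, so let $2\le h\le N$.

Define the level of a node as the number of nodes on the longest path starting there, and let $N_l$ count the nodes of level at most $l$. Nodes of level one have $k_i=0$, and nodes of level $l\ge2$ have $k_i\le N_{l-1}$. Put $p_0:=0$, $p_h:=1$, and $p_l:=(N_l+1)/N$ for $1\le l<h$. For these $l$ we have $N_l\le N-1$, and so $N_l/(N-1)\le p_l\le1$. The left-hand side of~\eqref{eq:upper} is therefore at most
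\[
\sum_{l=2}^h\frac{N_l-N_{l-1}}N\,\varphi(p_{l-1})
=\sum_{l=1}^h(p_l-p_{l-1})\varphi(p_{l-1})+\frac{\varphi(p_{h-1})}N .
\]
Now apply~\eqref{eq:riemann} and $\varphi\le1$.

\paragraph{Part (d).}
Only the upper bound needs proof. Take the scalar agents $\dot x_i=-x_i+u_i+w_i'$ and $y_i=x_i+w_i''$. Choose $b\in(0,1)$ with $(1-b)/(1-b/N)=\mu$. For $0<\delta\le b$, use the running cost $x^\tp Qx+u^\tp Ru$, where
\[
R:=I-\frac bN\1\1^\tp,\qquad Q:=I-\frac{b-\delta}N\1\1^\tp .
\]
Each of these matrices has constant diagonal, and its smallest eigenvalue is at least $\mu$ times its diagonal entry. So~\eqref{eq:test} holds.

Let $|T|=m$ and $\lambda_m:=1-bm/N$. Both $R_{TT}$ and $Q_{TT}$ act as the identity on $\1^\perp$. On $\1$ their eigenvalues are $\lambda_m$ and $\lambda_m+\delta m/N$. The equation $-2X+Q_{TT}-XR_{TT}^{-1}X=0$ therefore decouples. Its stabilizing solution has eigenvalue $\chi_0:=\sqrt2-1$ on $\1^\perp$, and on $\1$ it has eigenvalue
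\[
\chi_m:=\lambda_m\Bigl(\sqrt{2+\delta m/(N\lambda_m)}-1\Bigr).
\]
Expanding in $\delta$, with $N$ and $b$ fixed,
\[
X(T)_{ii}=\chi_0+\frac{\chi_m-\chi_0}m
=\chi_0\lambda_1+\frac{\delta}{2\sqrt2\,N}-\frac{\delta^2}{16\sqrt2\,N^2}\cdot\frac m{\lambda_m}+O(\delta^3).
\]
We have $m/\lambda_m-1/\lambda_1=(m-1)/(\lambda_1\lambda_m)$. By Lemma~\ref{lem:cost}, an agent with $k$ strict descendants thus has gain $\kappa\delta^2k/\lambda_{k+1}+O(\delta^3)$, where $\kappa>0$ depends on neither $k$ nor the agent. In particular, $\Dc>0$ for small $\delta$.

Finally, $\lambda_{k+1}/\lambda_1=1-(1-\mu)k/(N-1)$. So as $\delta\to0$, the ratio $\Delta(S)/\Dc$ tends to the left-hand side of~\eqref{eq:upper}. There are finitely many hierarchies on $[N]$, and the upper bound follows. \qed

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

We first show that~\eqref{eq:H} is the Gram matrix of Lemma~\ref{lem:gram}. For $j\ne i$, the term $\V_j\Q_j^\star$ is the contribution of agent $j$ to the regulated output under the centralized LQR law. In the time domain it is $z_j(t)=C^je^{A_Ft}E_{n_i}G_i$.

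Regard $\V_i$ as an isometry on $L_2[0,\infty)$, with adjoint $\V_i^\dagger$. Then $\Pi=I-\V_i\V_i^\dagger$. The matrices $\hat A_i$ and $A_F$ are Hurwitz, so $P^{ij}=\int_0^\infty e^{\hat A_i^\tp r}\hat C_i^\tp C^je^{A_Fr}\,\mathrm dr$. Hence
\[
(\V_i^\dagger z_j)(t)=\hat D_i^\tp z_j(t)+\int_0^\infty\hat B_i^\tp e^{\hat A_i^\tp r}\hat C_i^\tp z_j(t+r)\,\mathrm dr=K^{ij}e^{A_Ft}E_{n_i}G_i .
\]
Evaluating $\langle v_j,v_l\rangle=\langle z_j,z_l\rangle-\langle\V_i^\dagger z_j,\V_i^\dagger z_l\rangle$ with the Gramian $\Sigma^i$ gives~\eqref{eq:H}.

Lemma~\ref{lem:gram}(ii) now gives $\Delta(S^\pi)\ge\Psi(\pi)$ for every $\pi$. Lemma~\ref{lem:gram}(iii), averaged as in the proof of Theorem~\ref{thm:shape}(a), gives $\ee\Psi\ge\Gamma(S)\Dc$. The conditional mean of $\Psi$ never decreases during the procedure, so the final permutation has $\Psi(\pi)\ge\Gamma(S)\Dc$. For a chain, $\Gamma\ge\rho(\mu)$ by Theorem~\ref{thm:hier}, and the top node alone contributes $1/N$ to $\Gamma$.

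There are $N$ Lyapunov equations and $N(N-1)$ Sylvester equations in~\eqref{eq:syl}. The score $\Psi$ is a sum of $O(N^3)$ terms, each depending on at most three values of $\pi$. Each of the $O(N^2)$ conditional means can therefore be computed in polynomially many operations. \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\paragraph{Part (a).}
We use the main theorem of~\cite{GHMRC}, which is as follows. Fix an arity $m$ and a payoff function $\Lambda$ from the orderings of $m$ items to $[0,1]$, with maximum $\Lambda_{\max}$ and mean $\Lambda_{\mathrm{avg}}$. An instance is a list of $m$-tuples of distinct variables, with rational weights summing to one. The payoff of an ordering of all variables is the weighted sum of $\Lambda$ over the induced orderings of the tuples. Fix $\varepsilon'>0$ and assume the Unique Games Conjecture. Then, given an instance with optimum at least $\Lambda_{\max}-\varepsilon'$, it is NP-hard to find an ordering with payoff at least $\Lambda_{\mathrm{avg}}+\varepsilon'$.

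Take $\varepsilon':=\varepsilon/2$, and choose $M\ge2$ with $1/(M+1)\le\varepsilon'$. Give a tuple $(i,j_1,\dots,j_M)$ the payoff $\varphi_M(k)$, where $k$ is the number of the $j_l$ that come after $i$. Then $\Lambda_{\max}=1$. Under a random ordering, $k$ is uniform on $\{0,\dots,M\}$, so Theorem~\ref{thm:hier} gives
\[
\Lambda_{\mathrm{avg}}=r_{M+1,\infty}(\mu)\le\rho(\mu)+\varepsilon' .
\]

Given an instance, create an agent for each variable. For each tuple of weight $c>0$, create the task $(i,\{j_1,\dots,j_M\},c)$. The resulting plant has rational data and polynomial size. By Lemma~\ref{lem:task}, its margin is at least $\mu$, and $\Dc=\gamma\mu M$. For each chain $S$, the ratio $\Delta(S)/\Dc$ equals the payoff of the corresponding ordering.

An instance with optimum at least $1-\varepsilon'$ thus gives a plant satisfying the hypothesis of the theorem. A hierarchy of value at least $(\rho(\mu)+\varepsilon)\Dc$ extends in polynomial time to a chain of no smaller value. That chain is an ordering with payoff at least $\Lambda_{\mathrm{avg}}+\varepsilon'$.

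\paragraph{Part (b).}
For every fixed $\varepsilon'>0$, it is NP-hard to approximate the maximum independent set of an $n$-vertex graph within a factor $n^{1-\varepsilon'}$~\cite{Zuc07}. Given such a graph, add two vertices adjacent to each other and to all the others. The new graph has $N=n+2$ vertices, minimum degree at least two, and the same independence number $\iota$.

Take $\mu:=N^{-3}$. For each vertex $i$ with neighborhood $Z_i$, create the task $(i,Z_i,1/|Z_i|)$. If $k<M<N$, then
\[
1-(1-\mu)\frac{k-1}{M-1}\ge\frac1{M-1},\qquad\text{so}\qquad\varphi_M(k)\le\mu N=N^{-2}.
\]
For a hierarchy $S$, let $I(S):=\{i: Z_i\subseteq\sd i\}$. Lemma~\ref{lem:task} gives
\[
|I(S)|\le\frac{\Delta(S)}{\gamma\mu}\le|I(S)|+\frac1N .
\]
The set $I(S)$ is independent, since two adjacent members would be descendants of each other. Conversely, an independent set placed at the top of a chain $S$ is contained in $I(S)$. So the best hierarchy has value at least $\gamma\mu\iota$.

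A hierarchy within the ratio $N^{-1+\varepsilon}$ of the best therefore yields an independent set of size at least $N^{-1+\varepsilon}\iota-1/N$. For large $n$ this exceeds $n^{-1+\varepsilon/2}\iota$. If the set contains an added vertex, it is a singleton and can be replaced by any original vertex. This solves the NP-hard approximation problem with $\varepsilon'=\varepsilon/2$. \qed

\end{document}
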